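# Closing the Loop in Real-Time Sequential Convex Programming: One Iteration per Sample Is Safe, Two Are Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study real-time sequential convex programming (RTSCP) when its parameter is the state of the plant that it controls. For long horizons, one iteration per sample gives a locally exponentially stable closed loop whenever the optimizer converges at a rate uniform in the horizon. No condition on the sampling time is needed, and for smooth problems this threshold is sharp. In contrast, any fixed number $\ell\ge2$ of iterations per sample destabilizes some plant for all long horizons, however small the contraction factor is.

## 1 Introduction and motivation

Nonlinear model predictive control (MPC) leads to a parametric problem of the form

$$
\min_x\ \sum_{i=0}^{N-1}f(w_i)+V(s_N)\quad\text{s.t.}\quad s_0=\xi,\quad s_{i+1}=\phi(w_i),\quad 0\le i<N. \tag{$\mathrm P_N(\xi)$}
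$$

Here $w_i=(s_i,u_i)$ consists of a state $s_i\in\mathbf R^p$ and a control $u_i$, and $x=(w_0,\dots,w_{N-1},s_N)$. The functions $f$ and $V$ are convex. They may take the value $+\infty$, so they include the convex constraints.

Sequential convex programming (SCP) linearizes $\phi$ at the current iterate and keeps the rest of the problem. The RTSCP method of Tran Dinh, Savorgnan and Diehl [1] follows the real-time iteration idea [2] and takes one such step for each new value of $\xi$. The contraction theorem of [1] compares the primal-dual iterates $z^k$ with the exact KKT points $\bar z^k$:

$$
\|z^{k+1}-\bar z^{k+1}\|\le\omega\|z^k-\bar z^k\|+c\|\xi_{k+1}-\xi_k\|,\qquad \omega<1. \tag{1}
$$

In (1) the parameter is an external signal. In MPC it is not: $\xi_{k+1}$ results from the control in $z^k$, so the optimization error feeds back into the last term.

The usual way to obtain stability from (1) is to make this feedback weak. Liao-McPherson, Nicotra and Kolmanovsky [3] require sufficiently many iterations per sample. Zanelli, Tran-Dinh and Diehl [4] require a sufficiently short sampling time, and conditions of these types remain in the recent papers [5, 6]. Another line of work changes the algorithm by shifting the previous solution along the horizon [7, 8, 9].

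This paper asks: *for which numbers $\ell$ of iterations per sample does convergence of SCP, by itself, imply closed-loop stability for long horizons?*

**Contribution.** The answer is $\ell=1$ and no other number.

1. For $\ell=1$, the hypotheses of [1], taken uniformly in $N$, imply local exponential input-to-state stability for all large $N$ (Theorem 1). The constant $c$ in (1) may be arbitrarily large. Nonsmooth costs and active-set changes are allowed.
2. For smooth problems, let $\omega_\infty$ be the limit of the local SCP rate as $N\to\infty$. For $\ell=1$ and large $N$, the closed loop is stable if $\omega_\infty<1$ and unstable if $\omega_\infty>1$ (Theorems 1 and 2).
3. For every $\ell\ge2$ and $\omega\in(0,1)$, some plant satisfying the same hypotheses, with SCP rate at most $\omega$, is destabilized by $\ell$ iterations for all large $N$ (Theorem 3).

The reason for the first result is the principle of optimality. With one iteration, the plant moves, to first order, to the state predicted by the last subproblem. The new plan and the tail of the old plan therefore solve subproblems with the *same* initial state. Their difference contracts as if the parameter were frozen. With two iterations this fails, because the intermediate plan predicts a state that is never visited.

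The results of [3, 4] cover general optimizers and can give large regions of attraction. Ours are local near a steady state and use the stage structure of $\mathrm P_N(\xi)$. In this setting they remove the small-gain condition for $\ell=1$ and show that it cannot simply be dropped for any other $\ell$.

Section 2 describes the closed loop. Section 3 proves the stability estimate and Section 4 its converse. Section 5 treats $\ell\ge2$, and Section 6 gives a small example.

## 2 The RTSCP method in closed loop

For a linearization point $\hat x$, let $\mathrm P_{\rm cvx}(\hat x;\xi)$ be the convex problem obtained from $\mathrm P_N(\xi)$ by replacing the dynamics with

$$
s_{i+1}=\phi(\hat w_i)+\phi'(\hat w_i)(w_i-\hat w_i).
$$

The closed loop with $\ell$ iterations per sample is the following.

**Initialization.** Choose $x^0$ and set $k:=1$.

**Iteration.**

1. Measure the state $\xi_k=\phi(w_0^{k-1})+d_k$, where $d_k$ is a disturbance.
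2. Set $\hat x:=x^{k-1}$. Replace $\hat x$ by the solution of $\mathrm P_{\rm cvx}(\hat x;\xi_k)$, $\ell$ times in succession. Call the result $x^k$.
3. Apply $u_0^k$, set $k:=k+1$ and return to Step 1.

*Remark 1.* The case $\ell=1$ is RTSCP. As in [1], the iterate is not shifted between samples. If $f$ and $V$ are quadratic on polyhedral domains, the method is the Gauss–Newton real-time iteration.

*Remark 2.* Since $s_0^k=\xi_k$, the vector $x^k$ is the joint state of plant and optimizer, and stability always refers to it. An arbitrary initial plant state is covered by the choice of $d_1$.

## 3 Closed-loop estimate for one iteration

Vector norms are Euclidean and matrix norms are spectral. The letter $c$ denotes positive constants that depend neither on $N$, nor on the iterates, nor on their number. We place the steady state at the origin and write $G=[A\ \ B]:=\phi'(0)$.

**(A1)** $\phi$ is $C^2$. The functions $f$ and $V$ are closed, proper and convex, and $V$ has a $\beta$-Lipschitz gradient near $0$.

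**(A2)** $\phi(0)=0$, and $\bar\lambda:=\nabla V(0)$ satisfies $0\in\partial f(0)+G^T\bar\lambda-(\bar\lambda,0)$.

Thus $x=0$ is a stationary point of $\mathrm P_N(0)$ with constant multiplier $\bar\lambda$. The condition on $\nabla V(0)$ is the gradient correction used in economic MPC [10].

We write the multipliers as $\bar\lambda+\lambda_i$ and put $z=(x,\lambda)$. Its stages are $z_i=(w_i,\lambda_i)$ for $i<N$ and $z_N=(s_N,\lambda_N)$. For $\delta=(a,b)$, the inclusion $\delta\in L_N(z)$ means

$$
\begin{aligned}
&b_0=s_0,\qquad b_{i+1}=s_{i+1}-Gw_i,\\
&a_i\in\partial f(w_i)+G^T(\bar\lambda+\lambda_{i+1})-(\bar\lambda+\lambda_i,0),\qquad 0\le i<N,\\
&a_N\in\partial V(s_N)-\bar\lambda-\lambda_N .
\end{aligned}\tag{2}
$$

This is the perturbed KKT system of $\mathrm P_{\rm cvx}(0;0)$, and $0\in L_N(0)$. We abbreviate its first line as $b=D_Nx$. We write $\iota\xi$ for the vector $\delta$ whose only nonzero component is $b_0=\xi$. The curvature neglected by SCP is described by

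$$
E:=\nabla^2(\bar\lambda^T\phi)(0),\qquad E_N:=\operatorname{diag}(E,\dots,E,0),\qquad \mathcal Ez:=(E_Nx,0).
$$

We call the problem *smooth* if $f$ and $V$ are $C^2$ near $0$. In that case put $H_N:=\operatorname{diag}(\nabla^2f(0),\dots,\nabla^2f(0),\nabla^2V(0))$, and let $\omega_N$ be the least number such that

$$
|x^TE_Nx|\le\omega_N\,x^TH_Nx\qquad\text{for all }x\in\ker D_N .
$$

Prepending a zero stage to $x$ shows that $\omega_N$ is nondecreasing. Let $\omega_\infty$ be its limit.

**(A3)** There are $r_0,\gamma,\gamma_1>0$ such that, for all $N\ge1$, the map $L_N^{-1}$ is single-valued on the ball $\|\delta\|\le r_0$ and satisfies there

$$
\|x-x'\|\le\gamma\|a-a'\|+\gamma_1\|b-b'\|,\qquad \|z-z'\|\le\gamma_1\|\delta-\delta'\|.
$$

**(A4)** Either $\gamma\|E\|<1$, or the problem is smooth and $\omega_\infty<1$.

Assumption (A3) is strong regularity [11] of the subproblem, as in [1], with constants independent of $N$. The first alternative in (A4) is weaker than the contraction condition of [1], which uses the full Lipschitz constant and a Frobenius norm. In the second alternative, $\omega_N$ is the exact local rate of SCP, see [12].

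The case of interest is $E\neq0$, which arises with economic costs and unreachable set points. If $E=0$, one SCP step is already exact to first order.

*Remark 3.* Assumption (A3) holds in two standard situations.

(a) $A$ is Schur stable and $f(s,u)=f_1(s)+f_2(u)$, where $f_1$ and $V$ are convex with globally Lipschitz gradients and $f_2$ is strongly convex. The function $f_2$ may contain the indicator of any closed convex set. Eliminating the states leaves a strongly convex problem with constants independent of $N$, and the multipliers follow from a stable backward recursion.

(b) The problem is smooth, $(A,B)$ is stabilizable, and $x^TH_Nx\ge\alpha\|x\|^2$ on $\ker D_N$ for some $\alpha>0$ and all $N$. A stabilizing feedback gives uniformly bounded right inverses of $D_N$, so $L_N'(0)^{-1}$ is uniformly bounded. The inverse function theorem applies uniformly in $N$ because the nonlinear terms act stage by stage, and convexity gives global uniqueness. For quadratic $f$ and $V$ one may take $\gamma=1/\alpha$.

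The hovercraft of [1] is not covered, since its linearization at rest is not stabilizable.

**Theorem 1 (Separation Theorem).** *Suppose that (A1)–(A4) hold and $\ell=1$. There are $N_0$, $C$, $\rho>0$ and $\theta\in(0,1)$ with the following property. If $N\ge N_0$, $\|x^0\|\le\rho$ and $\sup_k\|d_k\|\le\rho$, then every subproblem has a unique solution and*

$$
\|x^k\|\le C\theta^k\|x^0\|+C\sum_{j=1}^k\theta^{k-j}\|d_j\|,\qquad k\ge0. \tag{3}
$$

We first record some algebra for the smooth case. By (A3), the matrix

$$
\mathcal K_N:=L_N'(0)=\begin{bmatrix}H_N&-D_N^T\\ D_N&0\end{bmatrix}
$$

satisfies $\|\mathcal K_N^{-1}\|\le\gamma_1$. If the columns of $Z$ form a basis of $\ker D_N$, the upper left block of $\mathcal K_N^{-1}$ is $Q_N=Z(Z^TH_NZ)^{-1}Z^T\succeq0$, and $\|Q_N\|\le\gamma$. Put

$$
J_N:=-Q_NE_N,\qquad S_N:=-Q_N^{1/2}E_NQ_N^{1/2}.
$$

These two matrices have the same real eigenvalues, and $\|S_N\|=\omega_N\le\gamma\|E\|$. Moreover,

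$$
J_N^{\,j}=-Q_N^{1/2}S_N^{\,j-1}Q_N^{1/2}E_N,\qquad \|J_N^{\,j}\|\le\gamma\|E\|\,\omega_N^{j-1}\quad(j\ge1). \tag{4}
$$

We now return to the general case. A *run* at horizon $N$ with inputs $\delta^1,\dots,\delta^K$ is a sequence $z^0,\dots,z^K$ such that

$$
\delta^k-\mathcal Ez^{k-1}\in L_N(z^k),\qquad 1\le k\le K .
$$

**Lemma 1.** *Under (A1)–(A4) there are $r>0$ and $\Gamma\ge2$, independent of $N$ and $K$, with the following property. If the points and inputs of two runs all have norm at most $r$, their differences satisfy*

$$
\sum_{k=1}^K\|\Delta z^k\|^2\le\Gamma\Big(\|\Delta z^0\|^2+\sum_{k=1}^K\|\Delta\delta^k\|^2\Big). \tag{5}
$$

*Proof.* For small $r$, (A3) gives

$$
\|\Delta z^k\|\le\gamma_1\big(\|E\|\|\Delta x^{k-1}\|+\|\Delta\delta^k\|\big) \tag{6}
$$

and $\|\Delta x^k\|\le\gamma\|E\|\|\Delta x^{k-1}\|+(\gamma+\gamma_1)\|\Delta\delta^k\|$. If $\gamma\|E\|<1$, we obtain (5) by taking $\ell^2$-norms in $k$.

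In the smooth case, linearizing $L_N$ gives

$$
\|\Delta x^k-J_N\Delta x^{k-1}\|\le\gamma_1\big(\|\Delta\delta^k\|+\varepsilon\|\Delta z^k\|\big),
$$

where $\varepsilon\to0$ as $r\to0$, uniformly in $N$. If $\omega_\infty<1$, then $\sum_j\|J_N^j\|\le c$ by (4). Young's inequality and (6) give (5) with an extra term $c\varepsilon^2\sum_k\|\Delta z^k\|^2$, which is absorbed for small $r$. $\square$

**Lemma 2.** *Suppose that (A1)–(A3) hold, and put $c_1:=2\gamma_1(1+\|E\|)$. For every $\varepsilon>0$ there is $r_1>0$, independent of $N$, with the following property. If $\|\hat x\|+\|\xi\|\le r_1$, then $\mathrm P_{\rm cvx}(\hat x;\xi)$ has a unique solution and a unique KKT point $z$, and*

$$
\|z\|\le c_1(\|\hat x\|+\|\xi\|),\qquad \iota\xi+\nu-(E_N\hat x,0)\in L_N(z). \tag{7}
$$

*Here $\nu$ has zero $b_0$-component and $\|\nu\|\le\varepsilon(\|\hat x\|+\|z\|)$.*

*Proof.* We may assume $\varepsilon\le\min\{1,1/(2\gamma_1)\}$. Put $G_i:=\phi'(\hat w_i)-G$. The KKT system is the inclusion in (7), where the nonzero components of $\nu=\nu(z)$ are

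$$
a_i=(E\hat w_i-G_i^T\bar\lambda)-G_i^T\lambda_{i+1},\qquad b_{i+1}=\big(\phi(\hat w_i)-\phi'(\hat w_i)\hat w_i\big)+G_iw_i .
$$

For small $r_1$, the affine map $\nu$ has Lipschitz constant at most $\varepsilon$, and $\|\nu(0)\|\le\varepsilon\|\hat x\|$. Hence $z\mapsto L_N^{-1}(\iota\xi+\nu(z)-(E_N\hat x,0))$ is a $\frac12$-contraction of the ball in (7) into itself. Its fixed point is a KKT point, and it is isolated by the same estimate.

The KKT points of a convex problem, when they exist, form the product of the solution set and the multiplier set. This product is convex, so it is a single point. $\square$

*Proof of Theorem 1.* The proof has two parts. The first bounds any run whose initial states follow its own predictions. The second applies this bound to the nonlinear closed loop. Choose $m\ge1$ such that

$$
9m\Gamma^2(1+\beta^2)e^{-m/\Gamma}\le\tfrac12, \tag{8}
$$

and let $N\ge N_0:=m+1$.

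**Part 1.** Consider a run with inputs $\delta^k=\iota s_0^k+\nu^k$, where $\nu^k$ has zero $b_0$-component. Define

$$
\eta^k:=s_0^k-s_1^{k-1},\qquad R:=\|z^0\|^2+\sum_{k=1}^K\big(\|\nu^k\|^2+\|\eta^k\|^2\big),\qquad T_i:=\sum_{k=1}^K\sum_{j=i}^N\|z_j^k\|^2 .
$$

Shrink $r$ so that $\nabla V$ is $\beta$-Lipschitz on the ball of radius $r$. Assume that all $\|z^k\|$ and $\|\nu^k\|$ are at most $r/(3+\beta)$. Lemma 1 then applies to every run used below. We claim that

$$
T_0\le cR. \tag{9}
$$

*Step 1.1.* We first show decay along the horizon, by an argument familiar from MPC without terminal constraints (cf. [13]).

For $i<N$, the tails $(z_i^k,\dots,z_N^k)$ form a run at horizon $N-i$. Its $b_0$-input is $s_i^k$, and its other inputs are components of $\nu^k$. Comparing it with the zero run gives

$$
T_i\le\Gamma\Big(\sum_{k=1}^K\|s_i^k\|^2+R\Big)\le\Gamma(T_i-T_{i+1}+R). \tag{10}
$$

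Hence $T_{i+1}\le(1-1/\Gamma)T_i+R$, and

$$
T_m\le e^{-m/\Gamma}T_0+\Gamma R. \tag{11}
$$

*Step 1.2.* We compare each plan with the tail of the preceding one. For $j=0,1$ define the windows

$$
y^{k,j}:=\big(z_j^k,\dots,z_{j+m-1}^k,(s_{j+m}^k,\lambda_{j+m}^k)\big).
$$

For fixed $j$ they form a run at horizon $m$. Its $b_0$-input is $s_j^k$. Its terminal input is $a_m=\nabla V(s_{j+m}^k)-\bar\lambda-\lambda_{j+m}^k$, which has norm at most $\sqrt{1+\beta^2}\,\|z_{j+m}^k\|$. Its other inputs are components of $\nu^k$.

We apply (5) to the runs $(y^{k+1,0})_{k=0}^{K-1}$ and $(y^{k,1})_{k=0}^{K-1}$. Their $b_0$-inputs differ only by $\eta^{k+1}$. The squared input differences therefore sum to at most $2(1+\beta^2)T_m+4R$.

The initial difference has squared norm at most $cR$, since (5) with $K=1$ gives $\|z^1\|^2\le3\Gamma R$. Thus

$$
Y:=\sum_{k=0}^{K-1}\|y^{k+1,0}-y^{k,1}\|^2\le2\Gamma(1+\beta^2)T_m+cR. \tag{12}
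$$

*Step 1.3.* Put $U_i:=(\sum_{k=1}^K\|s_i^k\|^2)^{1/2}$. The triangle inequality gives

$$
U_i\le U_{i+1}+\|s_{i+1}^0\|+\Big(\sum_{k=0}^{K-1}\|s_i^{k+1}-s_{i+1}^k\|^2\Big)^{1/2}.
$$

Summing over $i<m$ and using the Cauchy–Schwarz inequality, we get $U_0\le\sqrt{T_m}+\sqrt{mR}+\sqrt{mY}$. By (12), $U_0^2\le9m\Gamma(1+\beta^2)T_m+cR$. Now (10) with $i=0$, (11) and (8) give

$$
T_0\le\Gamma(U_0^2+R)\le\tfrac12T_0+cR,
$$

which proves (9).

**Part 2.** We return to the closed loop.

*Step 2.1.* Let $\varepsilon\in(0,1]$, and suppose that $\|x^{k-1}\|,\|d_k\|\le r_2$ for $1\le k\le K$, where $r_2$ is small depending on $\varepsilon$. Put $z^0:=(x^0,0)$. By Lemma 2, the KKT points $z^k$ form a run as in Part 1, with

$$
\|z^k\|\le c(\|x^{k-1}\|+\|d_k\|),\qquad \|\nu^k\|\le\varepsilon(\|z^{k-1}\|+\|z^k\|). \tag{13}
$$

We have $\eta^k=\phi(w_0^{k-1})-s_1^{k-1}+d_k$, so $\|\eta^1\|\le c\|x^0\|+\|d_1\|$. For $k\ge2$, the vector $s_1^{k-1}-Gw_0^{k-1}$ is a component of $\nu^{k-1}$. Hence

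$$
\|\eta^k\|\le\varepsilon\|z^{k-1}\|+\|\nu^{k-1}\|+\|d_k\|.
$$

With $P:=\sum_{k=1}^K\|d_k\|^2$ it follows that $R\le c(\|x^0\|^2+P)+c\varepsilon^2T_0$, where $c$ does not depend on $\varepsilon$. We fix $\varepsilon$ so small that (9) yields

$$
\sum_{k=1}^K\|x^k\|^2\le c_2(\|x^0\|^2+P), \tag{14}
$$

with $c_2\ge1$ independent of $N$ and $K$.

*Step 2.2.* We finish with the usual passage from summability to exponential decay. Take $K:=\lceil4c_2^2\rceil$. Applying (14) from time $j$ gives $\|x^K\|^2\le c_2(\|x^j\|^2+P)$ for $1\le j\le K$. Averaging over $j$ and using (14) again, we obtain

$$
\|x^K\|\le\tfrac12\|x^0\|+\sqrt{2c_2P}. \tag{15}
$$

Since $K$ is fixed, (13) gives $\|x^k\|\le c(\|x^0\|+\sum_{j\le k}\|d_j\|)$ for $k\le K$. The smallness assumed in Step 2.1 therefore holds on a whole block of $K$ samples if the initial point and the disturbances are small.

By (15), the initial points of successive blocks have norm at most $(1+2\sqrt{2c_2K})\rho$. For small $\rho$ the argument thus applies to every block, and (3) follows with $\theta=2^{-1/K}$. $\square$

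By (8), a horizon of order $\Gamma\log(\Gamma(1+\beta))$ suffices. If a proximal term is added, a second-order sufficient condition can replace (A3) and (A4).

**Corollary 1.** *Let the problem be smooth and satisfy (A1) and (A2). Suppose that $(A,B)$ is stabilizable and that $x^T(H_N+E_N)x\ge\alpha\|x\|^2$ on $\ker D_N$ for some $\alpha>0$ and all $N$. Add $\frac\varrho2\sum_i\|w_i-\hat w_i\|^2$ to the cost of the subproblem, with any $\varrho\ge\|E\|$. Then the conclusion of Theorem 1 holds.*

*Proof.* The new KKT system has the form (7), with the same $\nu$ and with $f,E$ replaced by $\tilde f:=f+\frac\varrho2\|\cdot\|^2$ and $\tilde E:=E-\varrho I\preceq0$. The preceding proofs use only this form.

We have $\tilde H_N+\tilde E_N=H_N+E_N$, so Remark 3(b) gives (A3). On $\ker D_N$,

$$
0\le-x^T\tilde E_Nx\le x^T\tilde H_Nx-\alpha\|x\|^2 .
$$

Since $\|\tilde H_N\|$ is bounded, $\tilde\omega_\infty<1$. $\square$

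## 4 Sharpness of the threshold

From now on the problem is smooth and satisfies (A1)–(A3). Let $W_N\xi$ be the $x$-part of $\mathcal K_N^{-1}\iota\xi$, and put $\Pi x:=Gw_0$. By (7) and the implicit function theorem, one SCP step is a $C^1$ map with linear part $J_N\hat x+W_N\xi$. The undisturbed closed loop therefore has the Jacobian

$$
M_{N,\ell}=J_N^{\ell}+(I+J_N+\dots+J_N^{\ell-1})W_N\Pi .
$$

We call the closed loop *unstable* if $M_{N,\ell}$ has an eigenvalue of modulus greater than one. The origin is then not Lyapunov stable.

**Theorem 2.** *If $\omega_\infty>1$ and $\ell=1$, the closed loop is unstable for all large $N$.*

For $t\in\mathbf C$ define

$$
\mathcal K_N(t):=\mathcal K_N+t\mathcal E,\qquad \Lambda_N(t):=\Pi(I-tJ_N)^{-1}W_N\in\mathbf C^{p\times p}.
$$

The equation $\mathcal K_N(t)z=\delta$ is equivalent to $z=\mathcal K_N^{-1}(\delta-t\mathcal Ez)$. Its $x$-part is solved by applying

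$$
(I-tJ_N)^{-1}=I-tQ_N^{1/2}(I-tS_N)^{-1}Q_N^{1/2}E_N .
$$

In particular, $\Lambda_N(t)\xi$ is the component $s_1$ of $\mathcal K_N(t)^{-1}\iota\xi$. Since $S_N$ is symmetric with norm at most $\omega_\infty$, we obtain two bounds that are uniform in $N$:

$$
\|\mathcal K_N(t)^{-1}\|\le c/|\operatorname{Im}t|\quad\text{for nonreal }t\text{ with }|t|\le1, \tag{16}
$$

$$
\|\mathcal K_N(t)^{-1}\|\le c\quad\text{on each compact subset of }\{|t|<1/\omega_\infty\}. \tag{17}
$$

**Lemma 3.** *Let $N\ge2$ and $\Gamma\ge2$, and suppose that $\|\mathcal K_j(t)^{-1}\|^2\le\Gamma$ for $1\le j\le N$. If $\Lambda_N(t)$ has an eigenvalue $\mu$ with $|\mu|\ge1$, then $1\le cN\Gamma^2e^{-N/\Gamma}$, where $c$ depends only on $\beta$.*

*Proof.* Let $\xi$ be a unit eigenvector, $z:=\mathcal K_N(t)^{-1}\iota\xi$ and $T_i:=\sum_{j\ge i}\|z_j\|^2$. As in Step 1.1, $T_i\le\Gamma\|s_i\|^2\le\Gamma(T_i-T_{i+1})$ for $i<N$. Hence $T_{N-1}\le2\Gamma e^{-N/\Gamma}$.

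Let $y^0,y^1$ be the two windows of $z$ from Step 1.2 with $m=N-1$, and put $y:=y^0-y^1/\mu$. Since $s_1=\mu s_0$, only the terminal component of $\mathcal K_{N-1}(t)y$ can be nonzero. Thus $\|y\|^2\le2\Gamma(1+\beta^2)T_{N-1}$. Finally,

$$
\xi=\sum_{i=0}^{N-1}\mu^{-i}(s_i-s_{i+1}/\mu)+\mu^{-N}s_N
$$

gives $1\le\sqrt N\|y\|+\sqrt{T_{N-1}}$, and the claim follows. $\square$

*Proof of Theorem 2.* Suppose that $M_{N,1}$ has spectral radius at most one for infinitely many $N$, and consider only these $N$. The function

$$
h_N(t):=\frac{\det(I-tJ_N)}{\det(I-tM_{N,1})}
$$

is holomorphic in the unit disc. For nonreal $t$ it equals $1/\det(I-t\Lambda_N(t))$.

For large $N$, $h_N$ has a real zero $t_N$ with $|t_N|=1/\omega_N$. Passing to a subsequence, we may assume $t_N\to t_*\in(-1,1)$. Choose a closed square with center $t_*$, sides parallel to the axes and half-side $2r_*$, lying inside the disc.

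*Step 1.* The matrices $J_N$ and $M_{N,1}$ have size $O(N)$ and spectral radii at most $\omega_\infty$ and $1$. Hence $\log|h_N|\le cN$ on the square.

Put $\varepsilon_N:=N^{-1/3}$. If $|\operatorname{Im}t|\ge\varepsilon_N$, then (16) allows $\Gamma=cN^{2/3}$ in Lemma 3. For large $N$ the spectral radius of $\Lambda_N(t)$ is therefore less than one, and

$$
2^{-p}\le|h_N(t)|\le c\qquad\text{for }t\text{ in the square with }|\operatorname{Im}t|\ge\varepsilon_N . \tag{18}
$$

*Step 2.* We extend the upper bound across the remaining thin rectangle by a Phragmén–Lindelöf argument. Since $\cos1>\frac12$, Step 1 gives

$$
\log|h_N(t)|\le c+2cN\,\frac{\operatorname{Re}\cosh((t-t_*)/\varepsilon_N)}{\cosh(2r_*/\varepsilon_N)}
$$

on the boundary of this rectangle. The left side is subharmonic and the right side is harmonic, so the inequality also holds inside. For $|\operatorname{Re}t-t_*|\le r_*$, the last term tends to zero uniformly.

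The functions $h_N$ are thus uniformly bounded on $|t-t_*|<r_*$. By Montel's theorem a subsequence converges locally uniformly to some $h$. By (18) and continuity, $|h|\ge2^{-p}$. But $h(t_*)=\lim h_N(t_N)=0$, a contradiction. $\square$

Theorems 1 and 2 do not decide the borderline case $\omega_\infty=1$.

## 5 More than one iteration per sample

**Theorem 3.** *Let $\ell\ge2$ and $\omega\in(0,1)$. There is a single-input plant, with quadratic $\phi$ and strongly convex quadratic $f$ and $V$, such that (A1)–(A4) hold with $\gamma\|E\|\le\omega$ and the closed loop with $\ell$ iterations is unstable for all large $N$.*

For this plant and large $N$, one iteration is stabilizing by Theorem 1. Exact MPC is stabilizing too: its closed-loop Jacobian is $\Lambda_N(1)$, to which (17) and Lemma 3 apply. A product of such plants gives one plant for which all of $\ell=2,\dots,\ell_0$ fail, for any prescribed $\ell_0$.

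For a power series $\psi(t)=\sum_j\psi_jt^j$ with radius of convergence greater than one, define

$$
\psi^{[\ell]}(\zeta):=\sum_{j\ge0}\psi_j\,\zeta^{\lfloor j/\ell\rfloor}.
$$

This operation is linear and fixes constants. By the Cauchy estimates, it turns locally uniform convergence on a disc of radius greater than one into uniform convergence on $|\zeta|\le1$.

If $\omega_N<1$ and $|\zeta|\le1$, then $\Pi(I-\zeta J_N^\ell)^{-1}\sum_{j<\ell}J_N^jW_N=\Lambda_N^{[\ell]}(\zeta)$. Consequently,

$$
\det(I-\zeta M_{N,\ell})=\det(I-\zeta J_N^\ell)\,\det\big(I-\zeta\Lambda_N^{[\ell]}(\zeta)\big). \tag{19}
$$

**Lemma 4.** *Let $\omega_\infty\le\omega<1$. Suppose that for each $|t|<1/\omega$ there is a matrix $\Lambda(t)$ with the following property. For every $\xi$, the nonterminal equations of $\mathcal K_N(t)z=\iota\xi$, imposed at all stages $i\ge0$, have a solution with $z_i\to0$ and $s_1=\Lambda(t)\xi$.*

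*Then $\Lambda$ is holomorphic. If $\det(I-\zeta\Lambda^{[\ell]}(\zeta))$ vanishes at some $|\zeta|<1$, the closed loop with $\ell$ iterations is unstable for all large $N$.*

*Proof.* Truncated at stage $N$, the solution satisfies the horizon-$N$ system up to a terminal residual that tends to zero. By (17), $\Lambda_N\to\Lambda$ pointwise. The convergence is locally uniform by (17) and Vitali's theorem. The limiting determinant equals $1$ at $\zeta=0$, so Hurwitz's theorem and (19) give the claim. $\square$

*Proof of Theorem 3.* The first part finds a scalar function with a zero in the unit disc. The second part obtains it as a limit of the determinants in Lemma 4.

**Part 1.** Write $\exp(\tau\operatorname{artanh}\omega t)=\sum_j\pi_j(\tau)t^j$. Each $\pi_j$ is a polynomial of degree exactly $j$ with nonnegative coefficients. The function

$$
\Phi(\zeta,\tau):=\sum_{j\ge0}\pi_j(\tau)\,\zeta^{\lfloor j/\ell\rfloor}
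$$

is holomorphic for $|\zeta|<\omega^{-\ell}$ and $\tau\in\mathbf C$. For $|\zeta|\le1$ it satisfies $|\Phi|\le\exp(|\tau|\operatorname{artanh}\omega)$.

*Step 1.1.* Suppose that $\Phi(\cdot,\tau)$ has no zero in the open unit disc. Then $|\tau|\operatorname{artanh}\omega-\log\Phi(\cdot,\tau)$ has nonnegative real part there. Carathéodory's coefficient inequality gives

$$
\left|\frac{\partial_\zeta\Phi(0,\tau)}{\Phi(0,\tau)}\right|\le2\big(|\tau|\operatorname{artanh}\omega-\log|\Phi(0,\tau)|\big).
$$

The numerator and denominator on the left are polynomials of degrees $2\ell-1$ and $\ell-1$. The left side thus grows like $|\tau|^\ell$. Since $\ell\ge2$, the inequality fails for large $|\tau|$.

So $\Phi(\cdot,\tau)$ has a zero in the disc for large imaginary $\tau$, while $\Phi(\cdot,0)\equiv1$. By the argument principle there are an imaginary $\tau_0\ne0$ and a point $\zeta_0$ with $|\zeta_0|=1$ such that $\Phi(\zeta_0,\tau_0)=0$.

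*Step 1.2.* We claim that for large integers $q$ the function

$$
\Psi_q(\zeta):=\Phi\big(\zeta,\tfrac2\pi\arctan(\zeta^q)\big)
$$

has a zero in the open unit disc.

Put $\zeta_*:=\tan(\pi\tau_0/2)$, so that $0<|\zeta_*|<1$. Choose $q$-th roots $\zeta_q$ of $\zeta_*$ with $\zeta_q\to\zeta_0$. For complex $\eta$ with $|\eta|<-\log|\zeta_*|$, the point $\zeta_qe^{\eta/q}$ lies in the disc, and

$$
\Psi_q(\zeta_qe^{\eta/q})\longrightarrow\Phi\big(\zeta_0,\tfrac2\pi\arctan(\zeta_*e^\eta)\big)
$$

locally uniformly. The limit vanishes at $\eta=0$. It does not vanish identically, because $\Phi(\zeta_0,\cdot)$ is entire and equals $1$ at $0$. Hurwitz's theorem proves the claim, and we fix such a $q$.

**Part 2.** Let $g(\vartheta):=\omega\operatorname{sign}\cos q\vartheta$, with real Fourier coefficients $\hat g_j=\hat g_{-j}$.

*Step 2.1.* We define the plant. The Toeplitz matrix $\Theta:=(\hat g_{j-j'})_{j,j'=0}^n$ has norm at most $\omega$. Take the state $s=(v,\sigma)\in\mathbf R^n\times\mathbf R$, put $y:=(u,v_1,\dots,v_n)$, and let

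$$
v^+=(u,v_1,\dots,v_{n-1}),\qquad \sigma^+=\tfrac12y^T\Theta y,
$$

$$
f=\tfrac12\|y\|^2+\tfrac12(\sigma+1)^2,\qquad V=\tfrac12\|v\|^2+\tfrac12(\sigma+1)^2 .
$$

This is a delay line with one quadratic output. Assumptions (A1) and (A2) hold with $\bar\lambda=(0,1)$. The matrix $E$ equals $\Theta$ in the variables $y$ and is zero elsewhere. Since $A$ is nilpotent and $H_N=I$, Remark 3(b) gives (A3) with $\gamma=1$. Hence $\gamma\|E\|\le\omega$.

*Step 2.2.* We compute $\Lambda(t)$ for $|t|<1/\omega$. In the linear equations, $\sigma_i=0$ for $i\ge1$ and $y_i=(u_i,\dots,u_{i-n})$, where $u_{-1},\dots,u_{-n}$ are given by $\xi$. The state equations express each multiplier as a finite sum of nearby primal variables. After they are eliminated, the equation for $u_i$ is $\sum_{j=0}^n[(I+t\Theta)y_{i+j}]_j=0$, that is,

$$
u_i+t\sum_{|j|\le n}\Big(1-\frac{|j|}{n+1}\Big)\hat g_j\,u_{i+j}=0,\qquad i\ge0. \tag{20}
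$$

The symbol of (20) is $1+tg_n$, where $g_n$ is the $n$-th Fejér mean of $g$. In particular $|g_n|\le\omega$.

We solve (20) by the classical Wiener–Hopf factorization. Let $\kappa_j(t)=\kappa_{-j}(t)$ be the Fourier coefficients of $\log(1+tg_n)$, and put

$$
F_n(\zeta,t):=\exp\sum_{j\ge1}\kappa_j(t)\zeta^j .
$$

This function has no zeros in $|\zeta|\le1$. On the circle $\zeta=e^{\mathrm i\vartheta}$ we have $1+tg_n=e^{\kappa_0}F_n(\zeta,t)F_n(1/\zeta,t)$. Dividing by the last factor shows that $F_n$ contains no power of $\zeta$ above $n$, so

$$
F_n(\zeta,t)=1+\sum_{j=1}^nF_{n,j}(t)\zeta^j .
$$

The recursion $u_i=-\sum_{j=1}^nF_{n,j}(t)u_{i-j}$, $i\ge0$, therefore produces a decaying solution of (20). Thus $\Lambda(t)$ is the companion matrix of this recursion, with a zero row and column for $\sigma$. It is affine in the coefficients $F_{n,j}$, which gives

$$
\det\big(I-\zeta\Lambda^{[\ell]}(\zeta)\big)=1+\sum_{j=1}^nF_{n,j}^{[\ell]}(\zeta)\,\zeta^j=\big(F_n(\zeta,\cdot)\big)^{[\ell]}(\zeta). \tag{21}
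$$

*Step 2.3.* Let $n\to\infty$. Then $g_n\to g$ boundedly and almost everywhere, and

$$
\log(1+tg)=\tfrac12\log(1-\omega^2t^2)+\operatorname{artanh}(\omega t)\operatorname{sign}\cos q\vartheta .
$$

The terms of positive index in the Fourier series of $\operatorname{sign}\cos q\vartheta$ sum to $\frac2\pi\arctan(\zeta^q)$. By dominated convergence,

$$
F_n(\zeta,t)\to\exp\big(\tfrac2\pi\arctan(\zeta^q)\operatorname{artanh}\omega t\big)
$$

locally uniformly for $|\zeta|<1$ and $|t|<1/\omega$. Hence (21) converges to $\Psi_q$ locally uniformly in the disc.

Since $\Psi_q(0)=1$, Step 1.2 and Hurwitz's theorem show that (21) has a zero in the disc for large $n$. Fix such an $n$ and apply Lemma 4. $\square$

## 6 Example: control of an unstable spiral

The plants of Theorem 3 may have many states. When the contraction factor is close to one, three states suffice. Let $v,u\in\mathbf R^2$ and $\omega=0.99$, and consider

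$$
v^+=A_0v+u,\qquad \sigma^+=\tfrac\omega2u^T\Sigma u,\qquad A_0=\begin{bmatrix}1.3&-0.1\\0.1&1.3\end{bmatrix},\qquad \Sigma=\begin{bmatrix}0&1\\1&0\end{bmatrix},
$$

$$
f=\tfrac12\|u\|^2+\tfrac12(\sigma+1)^2,\qquad V=\tfrac12\|v\|^2+\tfrac12(\sigma+1)^2 . \tag{22}
$$

Since $\|A_0^{-1}\|<1$, the controls and the terminal state bound the whole trajectory. So Remark 3(b) gives (A3). Also $\omega_\infty\le\omega$. By Theorem 1, one iteration per sample is stabilizing for large $N$.

We now take $\ell=2$ and omit the trivial $\sigma$-block. The decaying solutions in Lemma 4 are

$$
\lambda_{i+1}=A_0^{-T}\lambda_i,\qquad u_i=-(I+t\omega\Sigma)^{-1}\lambda_{i+1},\qquad v_i=Y\lambda_i,
$$

where $A_0YA_0^T-Y=(I+t\omega\Sigma)^{-1}$. The solution $Y$ is a scalar multiple of $I+tX$, with $X=-0.7\,\omega(A_0^2-I)^{-1}\Sigma$. The matrix $X$ is symmetric with eigenvalues $\pm\sqrt\chi$, where $\chi=\frac{49}{53}\omega^2$. In a suitable eigenbasis of $X$,

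$$
\Lambda(t)=YA_0^{-T}Y^{-1}=\frac1{17}\begin{bmatrix}13&-\psi(t)\\ \psi(-t)&13\end{bmatrix},\qquad \psi(t)=\frac{1+\sqrt\chi\,t}{1-\sqrt\chi\,t}.
$$

The eigenvalues are $(13\pm\mathrm i)/17$ for every $t$. The operation $[2]$ replaces $\psi(\pm t)$ by $(1+\chi\zeta\pm2\sqrt\chi)/(1-\chi\zeta)$. The zeros of $\det(I-\zeta\Lambda^{[2]}(\zeta))$ in the disc are therefore those of

$$
(17-26\zeta+10\zeta^2)(1-\chi\zeta)^2-\tfrac{4\chi}{17}\,\zeta^2(1-\zeta).
$$

Substituting $\zeta=(1-\eta)/(1+\eta)$ and clearing denominators gives

$$
\sum_{j=0}^4\alpha_j\eta^j=(1+14\eta+53\eta^2)\big(1-\chi+(1+\chi)\eta\big)^2-\tfrac{8\chi}{17}\,\eta(1+\eta)(1-\eta)^2,
$$

with $(\alpha_0,\dots,\alpha_4)\approx(0.008812,\ 0.05480,\ 9.537,\ 70.26,\ 192.1)$. We have $\alpha_1\alpha_2<0.53$ and $\alpha_0\alpha_3>0.61$. The Routh–Hurwitz criterion therefore gives a root with $\operatorname{Re}\eta>0$, that is, $|\zeta|<1$. By Lemma 4, two iterations per sample destabilize this plant for all large $N$.

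*Remark 4.* The horizon condition in Theorem 1 cannot be replaced by stability of exact MPC. Take scalar $v$ and $u$, the costs (22), $N=1$, any $\omega\in(0,1)$, and

$$
v^+=-2v+u,\qquad \sigma^+=-\tfrac\omega2u^2 .
$$

Then (A1)–(A4) hold, and the $v$-block of $\Lambda_1$ is $\Lambda_1^v(t)=-2(1-\omega t)/(2-\omega t)$. Exact MPC is stable, since $|\Lambda_1^v(1)|<1$. But $1-t\Lambda_1^v(t)$ changes sign on $(-1,0)$, so RTSCP is unstable by (19).
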